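# Flattened Late-Interaction Scorers Need Exponential Size to Match Sum-Max in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Late-interaction models score a query and a document by reducing the matrix of their token similarities to one number. ColBERT uses a fixed sum-max reduction. LITE (Ji et al., 2024) learns the reduction, and its flattened and separable versions are both universal approximators. We show that the flattened version cannot be made efficient, even when the target is sum-max itself and the encoders and weights are unrestricted.

Consider sum-max on $L_1$ query tokens and $L_2$ document tokens, and a flattened model with one hidden layer of $m$ ReLUs that stores $B$ numbers per document. At token dimension $2L_2-1$, approximating sum-max to arbitrary accuracy requires $mB\ge 2^{L_2-1}-1$. At token dimension $4L_1L_2$, reproducing its rankings can require $m(B+1)^3\ge (L_2/(88L_1^4))^{L_1}$, while $L_2^{L_1}$ units always suffice. Separable models of polynomial size can do both tasks, but need superpolynomial size when limited to $L_1^c$ query tokens, for a small constant $c>0$. These are worst-case bounds: the hard corpora come from Ramsey's theorem and are enormous, and the resulting $\ell_2$ error floor is tiny.

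## 1 Introduction

A dual-encoder (DE) embeds a query and a document separately and takes one dot product. A late-interaction model keeps several token embeddings on each side and applies a scorer to the matrix $\mathbf S$ of their dot products. ColBERT (Khattab and Zaharia, 2020) uses the *sum-max* scorer $\sum_i\max_j S_{ij}$.

Ji et al. (2024) propose LITE, which replaces sum-max by a small network. They analyze a *flattened* scorer, with one hidden layer on all of $\mathbf S$, and a *separable* scorer, which first reduces each row to a scalar. Either one approximates every compactly supported continuous scoring function, using only two query tokens and two document tokens.

That theorem does not bound the width of the scorer, although low latency is the reason for using late interaction. A modest improvement would say that a small LITE model can at least do whatever a small ColBERT model does. Such a statement is hard to refute, because the encoders may precompute any features that help the scorer.

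**Contributions.** We refute it for flattened scorers, and for separable scorers with few query tokens. All lower bounds allow arbitrary encoders and real weights.

- *Scores.* At token dimension at least $2L_2-1$, a flattened model that approximates sum-max arbitrarily well has width times storage at least $2^{L_2-1}-1$. Exponential size suffices, up to a logarithm in the exponent. A separable model needs only polynomial size (Theorem 3.1).
- *Rankings.* One unit for each of the $L_2^{L_1}$ token alignments ranks any relevance relation that ColBERT ranks. For fixed $L_1$, token dimension $4L_1L_2$ and storage $L_2^{a}$, some relations need $\Omega(L_2^{L_1-3a})$ units (Theorem 3.2). More generally, we determine the width needed on large corpora for every Boolean rule of comparisons, up to a factor cubic in the storage (Theorem 3.3).
- *Query tokens.* A separable model with two query tokens, or even $L_1^c$, can need size $L_1^{\Omega(\log L_1)}$ to rank as a polynomial-size ColBERT model does (Theorem 3.4).

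The results concern the two scorer classes in the universality theorem, which omit layer normalization. Our hard corpora are finite but extremely large.

## 2 Background

### 2.1 Late-interaction scorers

For $\mathbf X\in\mathbb R^{P\times L_1}$ and $\mathbf Y\in\mathbb R^{P\times L_2}$, with columns $\mathbf X_i$ and $\mathbf Y_j$, let
$$\mathsf{SM}(\mathbf X,\mathbf Y)=\sum_{i=1}^{L_1}\max_{j\le L_2}\mathbf X_i^\top \mathbf Y_j .$$
A ColBERT model of *shape* $(P,L_1,L_2)$ applies $\mathsf{SM}$ to the outputs of two encoders.

A LITE model maps a query to $\mathbf Q\in\mathbb R^{P'\times t}$ and a document to $\mathbf D\in\mathbb R^{P'\times L'}$, by arbitrary maps, and forms $\mathbf S=\mathbf Q^\top\mathbf D$. It has $t$ *query tokens* and *storage* $B=P'L'\ge1$. Let $\sigma$ be the ReLU. A *network of width* $m\ge1$ is a function $\mathbf u\mapsto\sum_{j\le m}a_j\sigma(\mathbf w_j^\top\mathbf u+b_j)$. Following Ji et al., a model of width $m$ is

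- *flattened* if its score is $f(\mathsf{vec}(\mathbf S))$, and
- *separable* if its score is $f_2(f_1(\mathbf S_{1,:}),\dots,f_1(\mathbf S_{t,:}))$,

where $f,f_1,f_2$ are networks of width at most $m$. In integrals, encoders are assumed measurable.

Given a relevance relation between finite sets of queries and documents, a model *ranks* the relation if, for each query, every relevant document scores strictly higher than every irrelevant one.

### 2.2 Limitations of existing lower bounds

*Bounds for dual-encoders.* Jayaram (2026) and Jayaram et al. (2026) bound the dimension that a DE needs to approximate sum-max scores. The closest result to ours is by Agarwal et al. (2026). They use the Minsky–Papert function to build a relation that a polynomial-size ColBERT model ranks, but that needs DE dimension $2^{\Omega(L_1)}$. Their instance has short descriptions and an inverse-polynomial margin, which ours lack.

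These works bound approximate rank or sign-rank, and a small learned scorer can make both exponentially large. For example, $O(n)$ ReLUs on one dot product compute inner product modulo two, whose sign-rank is at least $2^{n/2}$ (Forster, 2002).

*Bounds for shallow networks.* Depth separations such as that of Eldan and Shamir (2016) assume that the network sees the raw input. Safran et al. (2023) show that one hidden layer with bounded weights needs growing width to approximate the maximum with growing accuracy. Theorem 3.1(b) shows that a fixed width suffices once encoders and weights are free.

We know of no earlier superpolynomial lower bound for simulating sum-max by a learned scorer with free encoders.

### 2.3 Borrowed ideas

Pór (2018), extending a lemma of Rosenthal (see also Bukh and Matoušek, 2014), shows that a long vector sequence has a subsequence on which, in a suitable basis, all coordinate ratios change geometrically. Our Lemma A.1 is a version for arrays, and Lemma A.2 parallels his dominant sequences. Göös et al. (2025), among others, apply Ramsey's theorem to comparison matrices.

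Encoding comparisons by exponentially growing coordinates is standard; see Csikós et al. (2018). Lemma A.4 uses the halving argument familiar from decision-tree rank (Blum, 1992). Lemma C.2 adapts the selector argument of Krause and Pudlák (1997).

## 3 The cost of matching sum-max

### 3.1 Approximating scores

Let $\Omega=[-1,1]^{P\times L_1}\times[-1,1]^{P\times L_2}$. A class of models *approximates sum-max* if $\inf_F\int_\Omega(F-\mathsf{SM})^2=0$, where $F$ ranges over the class.

**Theorem 3.1 (Scores).** *Let $L_1\ge1$ and $L_2\ge2$.*

*(a) If $P\ge2L_2-1$ and flattened models of width $m$ and storage $B$, with any number of query tokens, approximate sum-max, then*
$$mB\ge2^{L_2-1}-1 .$$

*(b) Flattened models of width $L_1L_22^{L_2+1}$ and storage at most $(e(P+1))^{L_2}$ approximate sum-max.*

*(c) So do separable models with $L_1L_2$ query tokens, width $L_1L_2+1$ and storage $P(L_2+1)^2$.*

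The proof is in Appendix B. Part (c) adapts the two-hidden-layer maximum of Safran et al. (2023). Together with (a), it separates the two universal classes exponentially. The ColBERT baseline of Ji et al. has $P=768$ and $L_2=200$, a shape for which (a) gives $mB\ge2^{199}-1$.

### 3.2 Reproducing rankings

Re-ranking only needs the right order, which can be much easier to achieve than the right scores. The cost is now exponential in the number of query tokens.

**Theorem 3.2 (Rankings).**

*(a) Every relation ranked by a ColBERT model of shape $(P,L_1,L_2)$ is ranked by a flattened model of width $L_2^{L_1}$ and storage $(P+1)L_2$.*

*(b) Let $L_2\ge88L_1^4$. There is a finite relation that is ranked by a ColBERT model of shape $(4L_1L_2,L_1,L_2)$, and by a separable scorer of width $L_2$ on the same embeddings, such that every flattened model ranking it satisfies*
$$m(B+1)^3\ge\left(\frac{L_2}{88L_1^4}\right)^{L_1}.$$

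Part (b) follows from a general characterization. Let queries $x$ and documents $y$ range over $[N]^n$, and put
$$\mathsf{cmp}(x,y)=(\mathbb 1[x_i>y_i])_{i\le n}.$$
One may think of $y$ as numerical attributes and of $x$ as the user's limits on them. A rule $g:\{0,1\}^n\to\{0,1\}$ defines the relation $g_N$, in which $y$ is relevant to $x$ when $g(\mathsf{cmp}(x,y))=1$.

A *conjunction* is a possibly empty product of literals $z_i$ and $1-z_i$. Let $T(g)$ be the least number of conjunctions with a real linear combination that is positive on $g^{-1}(1)$ and negative on $g^{-1}(0)$.

**Theorem 3.3 (Comparison rules).** *For every $g$ and $N$, a flattened model of width $T(g)$ and storage $2n$ ranks $g_N$. If $N$ is large enough in terms of $g$, every flattened model ranking $g_N$ has $m\ge T(g)/(B+1)^3$.*

### 3.3 Separable scorers with few query tokens

The separable models above use at least $L_1$ query tokens, whereas the universality theorem uses two. This reduction has a superpolynomial price.

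**Theorem 3.4 (Few query tokens).** *There is $c>0$ such that the following holds for all large $k$. Some finite relation is ranked by a ColBERT model of shape $(k^4,k,k^3)$, and by a separable scorer of width $k^3$ on the same embeddings, but by no separable model with*
$$t\le k^c\qquad\text{and}\qquad m,B\le k^{c\log_2k}.$$
*Separable models within these limits also fail to approximate sum-max of that shape.*

Theorems 3.2–3.4 are proved in Appendix C.

### 3.4 Removing the encoders

All the lower bounds rest on the next theorem. Given any document encoder, it finds one query and $2^n$ documents on which a hidden layer behaves like a short sum of conjunctions.

**Theorem 3.5 (Removing the encoders).** *Let $n,B,m,K\ge1$, and let $N$ be large enough in terms of these. Let $V$ be the span of the constant $1$ and any $B$ real functions on $[N]^n$. Then there is $x\in[N]^n$ with the following property.*

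*For any $\ell_1,\dots,\ell_m\in V$ and any $K$ functions $F$ in the span of $1,\sigma(\ell_1),\dots,\sigma(\ell_m)$, there are points $y^z$, $z\in\{0,1\}^n$, with $\mathsf{cmp}(x,y^z)=z$, such that:*

*(a) There is one family $\mathcal C$ of at most $m(B+1)^3$ conjunctions such that each $F$ has some $\widehat F\in\operatorname{span}\mathcal C$ with $\operatorname{sgn}\widehat F(z)=\operatorname{sgn}F(y^z)$ for all $z$.*

*(b) Each $F$ has a linear combination $\overline F$ of at most $1+mB$ conjunctions with $|\overline F(z)-b|\le2|F(y^z)-b|$ for all $z$ and both $b\in\{0,1\}$.*

The proof is in Appendix A. In applications, the $B$ functions are the entries of the document embedding. Once the query is fixed, every affine function of $\mathbf S$ lies in $V$. Our lower bounds therefore hold even if the scorer's weights depend on the query.

## 4 Conclusion

The two universal LITE classes differ exponentially in cost. In the worst case, no choice of encoders lets a flattened model of polynomial size match sum-max, in either scores or rankings. A separable model can, provided that it keeps enough query tokens.

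## Limitations

Our $N$ is an iterated Ramsey number, and the hard ColBERT instances use correspondingly high precision. The results do not predict benchmark accuracy. A flattened model simulates a depth-two threshold circuit with two units per gate. A version of Theorem 3.2(b) for explicit relations on polynomially long strings would therefore give superpolynomial lower bounds for those circuits, which to our knowledge is open.

Theorem 3.2(b) needs many more document tokens than query tokens. We do not treat the deeper, layer-normalized scorer used in the experiments of Ji et al.

## References

- M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: an exponential separation. arXiv:2608.21494, 2026.
- A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Inform. Process. Lett.*, 1992.
- B. Bukh, J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.*, 2014.
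- M. Csikós, A. Kupavskii, N. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- P. Fishburn, R. Graham. Lexicographic Ramsey numbers. *J. Combin. Theory Ser. A*, 1993.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- M. Göös, N. Harms, V. Imbach, D. Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022, 2025.
- R. Graham, B. Rothschild, J. Spencer. *Ramsey Theory*, 2nd edition. Wiley, 1990.
- R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.
- R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.
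- Z. Ji et al. Efficient document ranking with learnable late interactions. arXiv:2406.17968, 2024.
- D. Kane, S. Lovett, S. Moran. Generalized comparison trees for point-location problems. *ICALP*, 2018.
- O. Khattab, M. Zaharia. ColBERT: efficient and effective passage search via contextualized late interaction over BERT. *SIGIR*, 2020.
- M. Krause, P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoret. Comput. Sci.*, 1997.
- S. Meiser. Point location in arrangements of hyperplanes. *Inform. Comput.*, 1993.
- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.
- A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197, 2018.
- I. Safran, D. Reichman, P. Valiant. How many neurons does it take to approximate the maximum? arXiv:2307.09212, 2023.
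- A. Sherstov. Communication lower bounds using directional derivatives. *J. ACM*, 2014.

## A Proof of Theorem 3.5

We first pass to a grid on which $V$ has a basis whose ratios vary rapidly, so that one term dominates each linear combination of interest. We then show that a small decision tree finds this term, and that the term stays dominant when the basis is replaced by functions of few bits.

For $H\subseteq[N]$, let $H^{(n)}$ be the set of increasing $n$-tuples from $H$. Write $y<y'$ if $y_n<y'_1$. A positive function $\rho$ on $H^{(n)}$ is *steep* if $\rho(y')\ge2\rho(y)$ for all $y<y'$, or if $\rho(y')\le\rho(y)/2$ for all $y<y'$. By keeping only widely spaced elements of $H$ and chaining through the discarded ones, we can replace the factor $2$ by any prescribed constant. We call this *thinning*.

Throughout, each passage to a subset can retain any prescribed number of elements, provided that the preceding set is large enough. The required size never depends on the functions involved.

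**Lemma A.1.** *Let $N$ be large in terms of $n,R,h$, and let $f_1,\dots,f_R$ be real functions on $[N]^{(n)}$. There is $H$ of size $h$ such that, on $H^{(n)}$, they have the same span as at most $R$ positive functions $\beta_r$ whose pairwise ratios are steep. If $f_1=1$, we can take $\beta_1=1$.*

*Proof.* We induct on $R$, for all $n$ at once. The case $R=0$ is trivial. By Ramsey's theorem we may assume that $f_1$ has constant sign. If it is zero, drop it. Otherwise divide all functions by $f_1$, and multiply by $|f_1|$ at the end. So assume $f_1=1$.

For $y<y'$ put $\partial f(y,y')=f(y')-f(y)$, a function of increasing $2n$-tuples. Apply the induction hypothesis to $\partial f_2,\dots,\partial f_R$. It gives at most $R-1$ linear combinations $g_r$ of the $f$'s, indexed by $r\ge2$, such that the $\partial g_r$ are positive, span every $\partial f$, and have steep ratios. Thin so that these ratios are steep with factor $8$. A function with $\partial f=0$ is constant once the last $n$ elements of $H$ are deleted. After this deletion, $1$ and the $g_r$ have the required span.

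For each $r$, color the triples $y<y'<y''$ by whether
$$g_r(y'')-g_r(y')\ge g_r(y')-g_r(y),$$
and make the color constant by Ramsey's theorem. Let $y^-$ and $y^+$ be the first and last $n$ elements of $H$, and delete them.

- If the inequality holds, put $\beta_r=g_r-g_r(y^-)>0$ and call $r$ *rising*. For $y<y'$, the triple $y^-<y<y'$ gives $\beta_r(y')\ge2\beta_r(y)$. Hence $\beta_r(y')/2\le\partial g_r(y,y')\le\beta_r(y')$.
- Otherwise put $\beta_r=g_r(y^+)-g_r>0$ and call $r$ *falling*. The triple $y<y'<y^+$ gives $\beta_r(y)\ge2\beta_r(y')$. Hence $\beta_r(y)/2\le\partial g_r(y,y')\le\beta_r(y)$.

Let $\beta_1=1$. Ratios with $\beta_1$ are steep, as are ratios between a rising and a falling index. For the remaining ratios, thin so that $n$ discarded elements lie before, between and after the retained ones.

Suppose $r,s$ both rise. Given retained $y<y'$, choose discarded tuples with $u<y<u'<y'$. The values of $\beta_r/\beta_s$ at $y$ and $y'$ are within a factor $2$ of the values of $\partial g_r/\partial g_s$ at $(u,y)$ and $(u',y')$. The latter differ by a factor at least $8$, in a fixed direction, so $\beta_r/\beta_s$ is steep. If both fall, argue in the same way with $y<u<y'<u'$. ∎

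A *grid of side $h$* is a product $I_1\times\dots\times I_n$ of $h$-element subsets of $[N]$. We use two facts, each valid when the starting grid is large in terms of $n$ and $h$.

- *Product Ramsey theorem* (Graham et al., 1990). Any two-coloring of the subgrids of side $2$ is constant within some subgrid of side $h$.
- *Fishburn and Graham (1993).* Any injective real function is ordered lexicographically on some subgrid of side $h$, after permuting and reversing axes. Breaking ties, any real function $\phi$ thus has a subgrid of side $h$, a coordinate $i$ and a sign $\varepsilon$ such that $\varepsilon\phi(y)\le\varepsilon\phi(y')$ whenever $y_i<y'_i$.

For a function $\phi$ on a grid, let $\operatorname{osc}\phi=\max\phi-\min\phi$. Given a coordinate $i$ and $v\in I_i$, let $\phi[v]$ be the smallest interval containing $\{\phi(y):y_i=v\}$. We say that $i$ *leads* $\phi$ if these intervals are disjoint and ordered monotonically in $v$. In that case $\operatorname{gap}\phi$ is the least distance between two of them. Note that $\operatorname{gap}\phi\le\operatorname{osc}\phi$.

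**Lemma A.2.** *Let $h\ge2$, and let $N$ be large in terms of $n,R,h$. Let $V\ni1$ be a space of functions on $[N]^n$ of dimension at most $R$. On some grid $G$ of side $h$, the restriction of $V$ has a basis of positive functions $\beta_1=1,\beta_2,\dots$ for which the functions $\phi_{rs}=\ln(\beta_r/\beta_s)$, $r\ne s$, satisfy:*

*(i) Each has a leader, and its gap is at least $\kappa:=4\ln(2R)$.*

*(ii) If two of them, $\phi$ and $\psi$, have different leaders, then $\operatorname{gap}\phi\ge10R\operatorname{osc}\psi$ or $\operatorname{gap}\psi\ge10R\operatorname{osc}\phi$.*

*Proof.* Apply Lemma A.1 and thin, so that each $\phi=\phi_{rs}$ has $|\phi(y')-\phi(y)|\ge n\kappa$ for $y<y'$. For each $\phi$ and $j\le n$, color an $(n+1)$-subset of $H$ by whether deleting its $j$th or its $(j+1)$st element gives $\phi$-values that differ by at least $\kappa$. Make all these colorings constant.

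We can move from $y$ to $y'$ through increasing tuples by changing coordinates $n,n-1,\dots,1$ in turn. So for each $\phi$, some $j=j(\phi)$ has the color "yes". Split $H$ into $n$ consecutive blocks of equal size and take their product. On this grid, changing only coordinate $j(\phi)$ changes $\phi$ by at least $\kappa$.

By Fishburn–Graham, pass to a subgrid on which each $\phi$ is weakly ordered by some coordinate $i(\phi)$. By the product Ramsey theorem, pass to a further subgrid $G'$ such that, for each pair $\phi,\psi$, a fixed one of the two has at least the oscillation of the other on every subgrid of side $2$. To form $G$, keep $h$ values on each axis of $G'$, discarding the first value, the last value, and at least $20R$ values between consecutive retained ones.

Let $v<v'$ be consecutive retained values on axis $i(\phi)$. The grid $G'$ contains two points that differ only in coordinate $j(\phi)$ and whose $i(\phi)$-coordinates lie strictly between $v$ and $v'$. Their $\phi$-values lie between the intervals $\phi[v]$ and $\phi[v']$, and differ by at least $\kappa$. This proves (i).

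For (ii), suppose $i(\phi)\ne i(\psi)$ and $\phi$ has the larger oscillation on subgrids of side $2$. Form $10R$ consecutive disjoint pairs from the discarded values between $v$ and $v'$. For each pair, take a side-$2$ subgrid of $G'$ that uses this pair on axis $i(\phi)$ and the two extreme values on axis $i(\psi)$. On it, the oscillation of $\psi$, and hence that of $\phi$, is at least the oscillation of $\psi$ on $G$. The intervals spanned by $\phi$ on these subgrids have disjoint interiors and lie between $\phi[v]$ and $\phi[v']$. Summing their lengths proves (ii).

Finally, discard some $\beta_r$ with $r>1$ to obtain a basis on $G$. ∎

Fix this grid and basis, and set $\phi_{rr}=0$. Since $\phi_{rs}=\phi_{ru}+\phi_{us}$, the oscillations satisfy the triangle inequality.

**Lemma A.3.** *Every set $Q$ of at least two basis indices has a partition into at least two parts, and a coordinate $i$, with the following property. If $r,r'$ lie in one part and $s$ in another, then $i$ leads $\phi_{rs}$ and $\operatorname{osc}\phi_{rr'}\le\frac1{10}\operatorname{gap}\phi_{rs}$.*

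*Proof.* Take a pair in $Q$ with the largest oscillation $\omega^*$, and let $i$ be its leader. Join two indices of $Q$ by an edge if their leader is not $i$. The parts are the connected components, so all pairs across parts are led by $i$. By Lemma A.2(ii) and maximality, every edge has oscillation at most $\omega^*/(10R)$. A path has fewer than $R$ edges, so the maximal pair is not connected, and there are at least two parts.

Consider a part with at least two elements, and let $uv$ be an edge in it with the largest oscillation $\omega$. All pairs in the part have oscillation at most $R\omega$. Fix $s$ in another part. For each $r$ in the first part, Lemma A.2(ii) applied to $\phi_{rs}$ and $\phi_{uv}$ gives
$$\operatorname{gap}\phi_{rs}\ge10R\omega\qquad\text{or}\qquad\operatorname{osc}\phi_{rs}\le\omega/(10R).$$
One of $\phi_{us},\phi_{vs}$ has oscillation at least $\omega/2$, so it satisfies the first alternative. The triangle inequality then gives $\operatorname{osc}\phi_{rs}\ge9R\omega$ for every $r$ in the part. Thus the first alternative always holds. ∎

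**Lemma A.4.** *Choose values $v_i^0,v_i^1\in I_i$ and put $y^z=(v_i^{z_i})_{i\le n}$. There are functions $\eta_r:\{0,1\}^n\to\mathbb R$, each depending on at most $\log_2R$ bits, such that whenever $i$ leads $\phi_{rs}$,*
$$\operatorname{dist}\big(\eta_r(z)-\eta_s(z),\ \phi_{rs}[v_i^{z_i}]\big)\le\tfrac14\operatorname{gap}\phi_{rs}\qquad\text{for all }z.\tag{1}$$

*Proof.* We construct such functions for every index set $Q$ by induction, with at most $\log_2|Q|$ bits each, and with one of them identically zero. For a singleton, take the zero function.

Otherwise take $i$ and parts $Q_0,Q_1,\dots$ from Lemma A.3, with $Q_0$ the largest. Let $\eta^a_r$ be the functions for $Q_a$, with $\eta^a_{r_a}=0$. Let $\tilde y(z)$ be the point $y^{z'}$, where $z'$ agrees with $z$ at $i$ and is zero elsewhere. Define
$$\eta_r(z)=\eta_r^a(z)+\phi_{r_ar_0}(\tilde y(z))\qquad(r\in Q_a).$$
The functions for $Q_0$ are unchanged. The others gain at most the bit $z_i$, and their parts have size at most $|Q|/2$. This gives the bound on the number of bits.

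Differences within a part are unchanged, so (1) persists there. For $r\in Q_a$ and $s\in Q_b$ with $a\ne b$,
$$\eta_r-\eta_s-\phi_{rs}(\tilde y)=\big(\eta^a_r-\phi_{rr_a}(\tilde y)\big)-\big(\eta^b_s-\phi_{sr_b}(\tilde y)\big).$$
By (1) within the parts, the two brackets have absolute value at most $\frac54\operatorname{osc}\phi_{rr_a}$ and $\frac54\operatorname{osc}\phi_{sr_b}$. By Lemma A.3, each is at most $\frac18\operatorname{gap}\phi_{rs}$. Since $\phi_{rs}(\tilde y)\in\phi_{rs}[v_i^{z_i}]$, this proves (1). ∎

**Proof of Theorem 3.5.** Put $R=B+1$ and $J=m+2^{m+1}K$. Apply Lemma A.2 with side $2JR^2+3$, and let $x$ be the center of $G$.

Write each given $F$ as $c_0+\sum_jc_j\sigma(\ell_j)$. For $A\subseteq[m]$, put $F_A=c_0+\sum_{j\in A}c_j\ell_j$. Let $\mathcal L\subseteq V$ consist of all $\ell_j$, $F_A$ and $F_A-1$. It has at most $J$ members. On $G$, expand each $f\in V$ as $\sum_r\alpha_r(f)\beta_r$.

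*Choosing the documents.* For $f\in\mathcal L$ and $r\ne s$ with nonzero coefficients, let $\theta=\ln|\alpha_s(f)/\alpha_r(f)|$. The logarithm of the ratio of the magnitudes of terms $r$ and $s$ is then $\phi_{rs}-\theta$. Call a value $v$ on the leading axis *bad* if $\operatorname{dist}(\theta,\phi_{rs}[v])<\frac12\operatorname{gap}\phi_{rs}$.

Each triple $(f,r,s)$ makes at most one value bad. So on every axis we can choose $v_i^1<x_i<v_i^0$, neither of them bad. The resulting points $y^z$ have $\mathsf{cmp}(x,y^z)=z$.

*One term dominates.* Take $\eta_r$ from Lemma A.4, and define the linear map
$$(\Lambda f)(z)=\sum_r\alpha_r(f)e^{\eta_r(z)}.$$
For $f,r,s,\theta$ as above, with leader $i$, the numbers $\phi_{rs}(y^z)-\theta$ and $\eta_r(z)-\eta_s(z)-\theta$ have the same sign, by (1). This sign depends only on $z_i$. Both numbers have magnitude at least $\kappa/4=\ln(2R)$.

Therefore, if $f\in\mathcal L$ is not identically zero on $G$, the same index gives the largest term of both $f(y^z)$ and $(\Lambda f)(z)$. We call it the *winner* at $z$. It exceeds every other term in magnitude by a factor at least $2R$, so it determines the sign of both sums. Since $\beta_1=1$, we obtain
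$$\operatorname{sgn}f(y^z)=\operatorname{sgn}(\Lambda f)(z),\qquad|\alpha_1(f)|\le2|f(y^z)|.\tag{2}$$
Both statements are trivial if $f$ vanishes on $G$.

*Finding the winner.* We claim that on any subcube of $\{0,1\}^n$, the winner is computed by a decision tree with as many leaves as there are distinct winners. Let $Q$ be the set of winners on the subcube. If $|Q|=1$, there is nothing to prove. Otherwise apply Lemma A.3.

Two points with the same $z_i$ cannot have winners in different parts, because the comparison between those two terms depends only on $z_i$. As every part contains a winner, $z_i$ takes both values on the subcube, and the two halves have disjoint sets of winners. Query $z_i$ and recurse.

It follows that $\chi_j(z)=\mathbb 1[\ell_j(y^z)>0]$ has a decision tree with at most $R$ leaves. Hence it is constant or a sum of at most $R-1=B$ conjunctions.

*Conclusion.* Let $A(z)=\{j:\chi_j(z)=1\}$, so that $F(y^z)=F_{A(z)}(y^z)$. Define
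$$\widehat F(z)=(\Lambda F_{A(z)})(z)=c_0(\Lambda1)(z)+\sum_jc_j\chi_j(z)(\Lambda\ell_j)(z),$$
$$\overline F(z)=\alpha_1(F_{A(z)})=c_0+\sum_jc_j\alpha_1(\ell_j)\chi_j(z).$$
The functions $1,\chi_1,\dots,\chi_m$ lie in the span of $1+mB$ conjunctions. Each $e^{\eta_r}$ lies in the span of $R$ conjunctions. A product of conjunctions is a conjunction or zero. So all the $\widehat F$ lie in the span of one family of at most $(1+mB)R^2\le m(B+1)^3$ conjunctions. Applying (2) to $F_{A(z)}$ and $F_{A(z)}-1$ proves (a) and (b). ∎

## B Proof of Theorem 3.1

We first encode comparisons as dot products. For a literal $\lambda$ on bit $i$, let
$$E_\lambda(x,y)=M^{\pm(y_i-x_i+1/2)},$$
with sign $+$ for $z_i$ and $-$ for $1-z_i$. This factors as $a_\lambda(x)b_\lambda(y)$. For $M>1$, it is at most $M^{-1/2}$ if $\lambda$ holds at $\mathsf{cmp}(x,y)$, and at least $M^{1/2}$ otherwise. For a conjunction $C$, put $E_C=\sum_{\lambda\in C}E_\lambda$. Given $\gamma>0$, a large $M$ ensures
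$$0\le E_C\le\gamma\ \text{ if }C\text{ holds},\qquad E_C\ge1\ \text{ otherwise}.\tag{3}$$

The next lemma turns an error on finitely many pairs into an $\ell_2$ error.

**Lemma B.1.** *Consider a class of models that is closed under changing the encoders. Suppose there are $\delta>0$ and finitely many pairs in the interior of $\Omega$ such that every model differs from $\mathsf{SM}$ by at least $\delta$ on one of them. Then the class does not approximate sum-max.*

*Proof.* Choose a small box $U$ of shifts $(\xi,\zeta)$ that keep all the pairs in $\Omega$ and change their $\mathsf{SM}$ values by at most $\delta/2$. For a model $F$ and a fixed shift, $F(\cdot+\xi,\cdot+\zeta)$ is again a model in the class. So $F$ errs by at least $\delta/2$ on one of the shifted pairs. Sum the squared errors over the $J$ pairs and integrate over $U$. This gives $J\int_\Omega(F-\mathsf{SM})^2\ge\operatorname{vol}(U)\,\delta^2/4$. ∎

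**Proof of (a).** Let $\nu=L_2-1$ and $n=2\nu$. Write $z=(u,v)$ with $u,v\in\{0,1\}^\nu$, and put $g(z)=\prod_{j\le\nu}(1-u_jv_j)$. As a matrix indexed by $u$ and $v$, this is the $\nu$th tensor power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so it is invertible. Choose $\delta>0$ such that every matrix within $2\delta$ of it, entrywise, is invertible.

Suppose $1+mB<2^\nu$, and take $N$ from Theorem 3.5 with $K=1$. No flattened model of width $m$ and storage $B$ is within $\delta$ of $g(\mathsf{cmp}(x,y))$ on all pairs. Otherwise Theorem 3.5(b) would give $\overline F$ within $2\delta$ of $g$. A conjunction is a matrix of rank at most one, so $\overline F$ would be invertible and have rank less than $2^\nu$.

It remains to embed this problem in sum-max. Use one constant coordinate and one coordinate for each of the $2\nu$ positive literals, padding with zeros to dimension $P$.

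- The first query token is $(1,(a_\lambda(x))_\lambda)$, and the other query tokens are zero.
- One document token is $(-1,0,\dots,0)$.
- For $j\le\nu$, the $j$th document token has entries $-b_\lambda(y)$ at the two literals of $C_j=u_jv_j$, and zeros elsewhere.

The score is $\max(-1,-E_{C_1},\dots,-E_{C_\nu})$. By (3) with $\gamma=\delta/2$, it is within $\delta/2$ of $-g(\mathsf{cmp}(x,y))$.

Scale all tokens by a small $\rho>0$, so that the pairs lie in the interior of $\Omega$. A model within $\rho^2\delta/2$ of $\mathsf{SM}$ on all of them, multiplied by $-\rho^{-2}$, would be within $\delta$ of $g(\mathsf{cmp}(x,y))$. No such model exists, and Lemma B.1 applies. ∎

**Proof of (b).** Fix $i$ and write $s_j=\mathbf X_i^\top\mathbf Y_j$. Almost everywhere these numbers are distinct, and then
$$\max_js_j=\sum_js_j\prod_{l\ne j}\frac{1+\operatorname{sgn}(s_j-s_l)}2=2^{1-L_2}\sum_j\ \sum_{A\subseteq[L_2]\setminus\{j\}}s_j\operatorname{sgn}\pi_{j,A},$$
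where $\pi_{j,A}=\prod_{l\in A}(s_j-s_l)$. For $\pi\ne0$, the quantity $|M\pi+s|-|M\pi|$ is bounded by $|s|$ and tends to $s\operatorname{sgn}\pi$ as $M\to\infty$. It uses four ReLUs, so the total width is $L_1L_22^{L_2+1}$.

Each ReLU receives a polynomial of degree at most $L_2$ in $\mathbf Y$, with coefficients depending on $\mathbf X$. Store all $\binom{(P+1)L_2}{L_2}\le(e(P+1))^{L_2}$ monomials as one document token, and use one query token of coefficients for each ReLU. Dominated convergence finishes the proof. ∎

**Proof of (c).** Put $\mathbf Y_0=0$ and $s_{ij}=\mathbf X_i^\top\mathbf Y_j$. For $0\le l\le L_2$, use the document token $(\mathbf Y_l,\mathbf Y_1,\dots,\mathbf Y_{L_2})$, with blocks numbered from $0$. For $i\in[L_1]$ and $j\in[L_2]$, use the query token with $\mathbf X_i$ in block $0$, $-\mathbf X_i$ in block $j$, and zeros elsewhere. Row $(i,j)$ of $\mathbf S$ then has entries $r_l=s_{il}-s_{ij}$. Let
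$$f_1(\mathbf r)=\sigma(P-r_0)-M\sum_{l\ge1}\sigma(r_l),\qquad f_2(\mathbf u)=\sum_{i,j}\sigma(u_{ij})-\sigma(L_1P).$$
Each $\sigma(u_{ij})$ lies in $[0,2P]$. As $M\to\infty$, it tends to $P+s_{ij}$ if $j$ attains the maximum for query token $i$, and to zero otherwise. The maximizer is unique almost everywhere, so dominated convergence applies. ∎

## C Proofs of Theorems 3.2–3.4

**Proof of Theorem 3.3.** For the upper bound, store the single token $(b_\lambda(y))_\lambda\in\mathbb R^{2n}$. For each conjunction $C$ in an optimal representation, use the query token with entries $-a_\lambda(x)$ for $\lambda\in C$ and zeros elsewhere. Its similarity is $-E_C$. By (3), $\sigma(1-E_C)$ is within $\gamma$ of $C(\mathsf{cmp}(x,y))$. For small $\gamma$, the corresponding linear combination has the required signs.

For the lower bound, only finitely many pairs $(m,B)$ have $m(B+1)^3<T(g)$. Take $N$ large enough for Theorem 3.5 to apply to all of them, with $K=1$. Suppose such a model ranks $g_N$, and fix the query $x$ given by that theorem. Subtract a threshold so that the score $F$ is positive on relevant documents and negative on the others. Then $\widehat F$ represents $g$ with fewer than $T(g)$ conjunctions, a contradiction. ∎

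The other two theorems use one family of rules. For $w$ a power of two, the index function $\mathsf{IND}_w$ takes $\log_2w$ address bits and $w$ data bits, and outputs the addressed data bit. On disjoint blocks of bits $z^{i,b}$, define
$$g^{k,p,w}(z)=\bigwedge_{i=1}^k\ \bigvee_{b=1}^p\mathsf{IND}_w(z^{i,b}).$$
This rule has $n\le2kpw$ bits.

**Lemma C.1.** *For every $N$, $L_2\ge pw$ and $P\ge4kpw$, the relation $g_N^{k,p,w}$ is ranked by a ColBERT model of shape $(P,k,L_2)$, and by a separable scorer of width $\max(k,L_2)$ on the same embeddings.*

*Proof.* The function $\mathsf{IND}_w$ is a disjunction of $w$ conjunctions. Repeating conjunctions if necessary, write the rule as $\bigwedge_{i\le k}\bigvee_{j\le L_2}C_{ij}$, where different $i$ use disjoint bits.

Index coordinates by the $2n\le P$ literals. Query token $i$ has entries $a_\lambda(x)$ at the literals on the bits belonging to $i$. Document token $j$ has entries $-b_\lambda(y)$ for $\lambda\in\bigcup_iC_{ij}$. All other entries are zero. Then $S_{ij}=-E_{C_{ij}}$.

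Take $\gamma=1/(4k)$ in (3). Sum-max is at least $-1/4$ on relevant pairs and at most $-1$ on the others. For the separable scorer, $u_i=\sum_j\sigma(1+S_{ij})$ is at least $3/4$ if some $C_{ij}$ holds, and is zero otherwise. So $-\sum_i\sigma(1/2-u_i)$ ranks the relation. ∎

**Lemma C.2.** *Let $\mathcal C$ be a family of conjunctions with $|\mathcal C|\binom{kp}{d}<w^d$. All but one bit $v_{i,b}$ of each block can be fixed so that $g^{k,p,w}$ becomes $\bigwedge_i\bigvee_bv_{i,b}$ and each member of $\mathcal C$ becomes zero or has degree less than $d$.*

*Proof.* Independently in each block, fix a uniformly random address, leave the addressed bit free, and fix the other data bits uniformly at random.

Suppose a conjunction involves $a$ data bits of a block. The probability that it involves the free bit and is not falsified in that block is at most $(a/w)2^{-(a-1)}\le1/w$. To remain nonzero with degree at least $d$, it needs this event in $d$ blocks, which has probability at most $\binom{kp}{d}w^{-d}$. A union bound over $\mathcal C$ completes the proof. ∎

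**Proof of Theorem 3.2.** For (a), let $\tau(x)$ strictly separate the relevant from the irrelevant scores for query $x$. Append $-\tau(x)/L_1$ to each query token and $1$ to each document token. Then
$$\sum_{j_1,\dots,j_{L_1}\in[L_2]}\sigma\Big(\sum_iS_{i,j_i}\Big)$$
is positive on relevant pairs and zero on the others.

For (b), put $k=L_1$ and $p=4k^2$. Let $w$ be the largest power of two with $pw\le L_2$, so that $w>L_2/(8k^2)$. Lemma C.1 gives the ColBERT and separable models.

Minsky and Papert (1969) show that no polynomial of degree less than $k$ represents $\bigwedge_{i\le k}\bigvee_{b\le4k^2}v_{i,b}$ by its sign. Lemma C.2 with $d=k$ therefore gives
$$T(g^{k,p,w})\ge\frac{w^k}{\binom{kp}{k}}\ge\Big(\frac w{ep}\Big)^k\ge\Big(\frac{L_2}{88k^4}\Big)^k.$$
Now apply Theorem 3.3. ∎

The last proof uses number-on-forehead communication. There are $p$ players, the input bits are split into $p$ groups, and player $b$ sees every group except the $b$th. Protocols are randomized, with error at most $1/3$. We use three published results.

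1. *Point location* (Meiser, 1993; see also Kane et al., 2018). The signs of any $m$ affine functions on $\mathbb R^t$ are determined by a decision tree of depth polynomial in $t$ and $\log m$, each node of which tests the sign of an affine function.
2. *Polynomial thresholds* (Nisan, 1993). For a real polynomial of degree less than $p$ in $n'$ bits, the players can decide whether it is positive with communication polynomial in $p$ and $\log n'$.
3. *Disjointness* (Sherstov, 2014). Deciding whether $p$ subsets of $[k]$, one per group, have empty intersection requires $\Omega(\sqrt k/(2^pp))$ bits.

**Proof of Theorem 3.4.** Let $p=\lfloor\frac14\log_2k\rfloor$, and let $w\in[3k^2,6k^2)$ be a power of two. For large $k$, Lemma C.1 gives the stated ColBERT and separable models for $g_N^{k,p,w}$.

Suppose a separable model within the stated limits ranks this relation. For a fixed query, let $\mathbf u(y)\in\mathbb R^t$ list the outputs of $f_1$, and let $\tau$ separate the relevant from the irrelevant scores. By fact 1, a tree of depth $\Delta\le(k^c\log k)^{O(1)}$ determines which units of $f_2$ are active and then, with one more affine test, the sign of $f_2(\mathbf u)-\tau$.

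Each function tested by the tree is affine in $\mathbf u$. It is therefore a linear combination of $1$ and the $tm$ first-layer ReLUs, whose inputs lie in $V$. The number of tests, like $t,m,B$, is bounded in terms of $k$. So one large $N$ makes Theorem 3.5 applicable to all the models under consideration. At the query it provides, we obtain a tree of depth $\Delta$ that computes $g^{k,p,w}(z)$ by testing signs of functions in the span of a single family $\mathcal C$. For small $c$ and large $k$,
$$|\mathcal C|\le tm(B+1)^3\le k^p.$$

Since $\binom{kp}{p}\le(ek)^p$ and $w\ge3k^2$, Lemma C.2 applies with $d=p$. After the restriction, the tree computes $\bigwedge_i\bigvee_bv_{i,b}$ by testing signs of polynomials of degree less than $p$. This function says exactly that the sets $\{i:v_{i,b}=0\}$, for $b\le p$, have empty intersection.

By fact 2, the players can follow the tree. They use two positivity tests per node and repeat each $O(\log\Delta)$ times to control the total error. The communication is $(k^c\log k)^{O(1)}$, with an absolute constant in the exponent. Fact 3 requires $\Omega(k^{1/4}/\log k)$ bits, a contradiction for small $c$ and large $k$.

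Finally, scale the embeddings of Lemma C.1 by a small $\rho>0$ into the interior of $\Omega$. A model within $\rho^2/4$ of $\mathsf{SM}$ on all these pairs would rank the relation. By Lemma B.1, separable models within the stated limits do not approximate sum-max. ∎
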